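\documentclass{article}
\usepackage[margin=0.7in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary derivation of the minimax exponent\\ in Active Simple Hypothesis Testing.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider Active Simple Hypothesis Testing (ASHT) with a fixed sample budget. Vijayan showed that its optimal error exponent is the value of a zero sum differential game, and is therefore given by a Hamilton-Jacobi-Isaacs equation. That proof combines a convergence theorem for discretized differential games with the converse and achievability theorems of Komiyama, Tsuchiya and Honda. We give a short proof that invokes none of these results. Every quantity in the theorem is compared directly with one max-min recursion, and the key comparison uses only convexity of the KL divergence and a count of moves. It also shows that $B$ steps of the recursion give the exponent to within $O(1/B)$. Finally, the recursion yields a direct proof of the approximate optimality of Vijayan's grid-based algorithm.
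\end{abstract}

\section{Introduction.}\label{sec:intro}
In Active Simple Hypothesis Testing (ASHT), one of $m$ known $K$-armed bandits generates the data. An agent pulls arms $T$ times, choosing each arm in the light of the earlier outcomes, and must then name the bandit. The quantity of interest is the best exponential rate at which the worst case error probability can decay with $T$. The main theorem of \cite{V25} identifies this rate with the value of a differential game. Our purpose is to prove that theorem from first principles.\\

\textbf{Literature Review:} In information theory, \cite{H09} settled the case $m=2$, where it is optimal to keep pulling the arm of largest Chernoff information. \cite{NAV13} found the best static exponent for every $m$, and showed that adaptive sampling can beat it already for $m=3$.

In the bandit literature, ASHT appears as a relative of fixed budget best arm identification \citep{ABM10}. For that problem \cite{KTH22} expressed the minimax exponent as the limit $R^{go}_\infty$ of a sequence of optimization problems over allocation rules. \cite{V25} characterized this limit, in the ASHT setting, by a Hamilton-Jacobi-Isaacs (HJI) equation, and used the equation to design an approximately optimal algorithm, the Grid-based Optimal Action Policy (GOAP). The characterization was later presented in \cite{V26}. Our comparisons and theorem numbers refer to the 2025 text.

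In game theory, the approximation of differential games by discrete ones goes back to \cite{F61}, and the notion of value used below is that of \cite{EK72}. The link with viscosity solutions is surveyed by \cite{S99}.\\

\textbf{Contribution of the current work:}
\begin{enumerate}
\item We prove the characterization of the optimal exponent \citep[Theorem 4.6 and Corollary 4.9]{V25} under its original assumptions. The existence of $R^{go}_\infty$, the existence of the game value, the converse and the achievability are all derived here. From information theory we use only convexity of the KL divergence and the basic bounds on types. No theorem on differential games or PDEs is assumed.
\item The proof shows that an algorithm with $B$ batches, each spent on a single arm, comes within $O(K/B)$ of the optimal exponent. The guarantee known for GOAP with $B$ batches is $O(1/\sqrt B)$.
\item We prove that guarantee too \citep[Theorem 5.13]{V25}, with an explicit constant and without the convergence theory of grid schemes.
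\end{enumerate}
The simplification comes from the choice of reference object. We use a finite game in which the agent names one arm and nature answers with one distribution. Error probabilities are easy to read off from this game. Moreover, letting the agent mix arms, move second and act in continuous time is worth at most $2K$ extra moves in it, whatever the horizon. The approachability algorithm and the numerical results of \cite{V25} are separate contributions, which we do not revisit.\\

\textbf{Organization of the paper:} Section \ref{sec:prelim} fixes the model. Section \ref{sec:prev} recalls the two closest works and states the main theorem. Section \ref{sec:game} introduces the finite game and deduces the theorem from four lemmas. Section \ref{sec:goap} treats GOAP. Sections \ref{sec:summary} and \ref{sec:future} give a summary and some questions. The remaining proofs are collected in the Appendix.

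\section{Preliminaries.}\label{sec:prelim}
The bandit class is $\xi=\{\nu^1,\dots,\nu^m\}$ with $m\ge2$, and $\nu^i_a$ is the law of arm $a\in[K]$ under hypothesis $i$. We write $\Delta_K$ and $\Delta_{\mathcal X}$ for the probability simplices on $[K]$ and $\mathcal X$, and $D(\cdot\|\cdot)$ for the KL divergence. Inequalities between vectors hold coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

\subsection{Assumptions.}
As in \cite{V25}, all the $\nu^i_a$ have full support on one finite set $\mathcal X$. Fix $\epsilon\in(0,1)$ with $\nu^i_a(\omega)\ge\epsilon$ for all $i,a,\omega$, and put $L=\log(1/\epsilon)$ and $M=\sqrt m\,L$. For $q\in\Delta_{\mathcal X}$ and $x\in\mathbb R^m$ define
\begin{equation*}
d_a(q)=\big(D(q\|\nu^i_a)\big)_{i\in[m]}\in[0,L]^m,
\qquad
g(x)=\max_j\,\min_{i\ne j}x_i .
\end{equation*}
Each coordinate of $d_a$ is continuous and convex. The number $g(x)$ is the second smallest coordinate of $x$. The function $g$ is non-decreasing and positively homogeneous, and $g(x+c\mathbf 1)=g(x)+c$.

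\subsection{Problem Formulation.}
An algorithm $\mathbb A=(\mathbb A_T)_{T\ge1}$ specifies, for each budget $T$, an adaptive and possibly randomized way to pull $T$ arms and output $\hat i\in[m]$. Let $P_i$ be the law of the experiment under $\nu^i$.

\begin{definition}
The \textbf{worst case exponent} of $\mathbb A$ is
\begin{equation*}
e_m(\xi,\mathbb A)=\min_{i\in[m]}\ \liminf_{T\to\infty}\ -\frac1T\log P_i(\hat i\ne i).
\end{equation*}
\end{definition}

\noindent The main theorem answers the following question:\\

\noindent\emph{\large How large can $e_m(\xi,\mathbb A)$ be made by the choice of $\mathbb A$?}

\section{Previous relevant work.}\label{sec:prev}
Two papers supply the objects that appear in the answer.\\

\underline{\textbf{\cite{KTH22}}:} Let $Q^l=(Q_1,\dots,Q_l)$, where each $Q_l=(Q_{l,a})_{a\in[K]}$ belongs to $\Delta_{\mathcal X}^K$. An allocation rule $r$ consists of arbitrary maps $Q^l\mapsto r_l(Q^l)\in\Delta_K$ for $l\in[B]$. Thus the rule sees the $l$-th batch before allocating it. Set
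\begin{equation}\label{eq:RB}
R^{go}_B=\sup_r\ \inf_{Q^B}\ g\Big(\frac1B\sum_{l=1}^B\sum_{a=1}^K r_l(Q^l)(a)\,d_a(Q_{l,a})\Big).
\end{equation}
The original definition has a minimum over the coordinates $i\ne J(Q^B)$ and a supremum over decision rules $J$. Choosing $J$ optimally at each $Q^B$ produces the function $g$ in \eqref{eq:RB}.

This work proves $e_m(\xi,\mathbb A)\le R^{go}_B$ by an analysis of typical allocations. It then constructs the Delayed Optimal Tracking (DOT) algorithm, which serves the rule $r$ from a store of earlier samples. The analysis of DOT shows that $R^{go}_\infty=\lim_B R^{go}_B$ exists and is the optimal exponent.\\

\underline{\textbf{\cite{V25}}:} This work introduces the following game. Starting from $x\in\mathbb R^m$ at time $t\in[0,1]$, the agent and nature choose measurable controls $w_s\in\Delta_K$ and $Q_s\in\Delta^K_{\mathcal X}$, and the state moves by
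\begin{equation}\label{eq:dyn}
\dot x_s=\sum_{a=1}^K w_s(a)\,d_a(Q_{s,a}).
\end{equation}
The agent maximizes $g(x_1)$ and nature minimizes it. A \emph{strategy} maps the opponent's controls to one's own and is non-anticipative: inputs that agree almost everywhere up to some time give outputs that agree almost everywhere up to that time. With $\alpha$ ranging over the agent's strategies and $\gamma$ over nature's, the upper and lower values are
\begin{equation*}
V^+(x,t)=\sup_\alpha\,\inf_Q\,g(x_1),\qquad V^-(x,t)=\inf_\gamma\,\sup_w\,g(x_1).
\end{equation*}
The associated HJI equation is
\begin{equation}\label{eq:HJI}
\partial_tV+H(\nabla_xV)=0,\quad V(\cdot,1)=g,
\qquad\text{where}\quad
H(p)=\min_{Q\in\Delta_{\mathcal X}^K}\ \max_{w\in\Delta_K}\ \sum_a w(a)\langle p,d_a(Q_a)\rangle .
\end{equation}
The maximum over $w$ is attained at a single arm, and each $Q_a$ enters only the term of its own arm. Hence
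\begin{equation}\label{eq:H}
H(p)=\max_aH_a(p),\qquad H_a(p)=\min_{q\in\Delta_{\mathcal X}}\langle p,d_a(q)\rangle ,
\end{equation}
and $H$ is $M$-Lipschitz. A \emph{viscosity solution} of \eqref{eq:HJI} is a continuous function $V$ on $\mathbb R^m\times[0,1]$ with $V(\cdot,1)=g$ and the following property. If $\phi$ is $C^1$ and $V-\phi$ has a local maximum (minimum) at a point with $0<t<1$, then $\partial_t\phi+H(\nabla_x\phi)$ is nonnegative (nonpositive) there.

\begin{theorem}[Theorem 4.6 and Corollary 4.9 of \cite{V25}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] The values $V^+$ and $V^-$ are the same function $V$, and it is the unique viscosity solution of \eqref{eq:HJI}.
\item[(ii)] The limit $R^{go}_\infty=\lim_{B\to\infty}R^{go}_B$ exists and equals $V(0,0)$.
\item[(iii)] Every algorithm satisfies $e_m(\xi,\mathbb A)\le V(0,0)$, and some algorithm attains equality.
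\end{enumerate}
\end{theorem}

The original argument rewrites \eqref{eq:RB} as a repeated Stackelberg game and passes to the limit with Theorem 4.4 of \cite{S99}. Part (i) comes from the general theory of differential games, and the statistical meaning of the limit rests on Theorems 2, 5 and 7 of \cite{KTH22}. From this section we use only the definitions and \eqref{eq:H}.

\section{Recasting the problem as a single-arm game.}\label{sec:game}
\subsection{A max-min recursion.}
In one move of the \emph{single-arm game} the agent names an arm $a$, nature answers with $q\in\Delta_{\mathcal X}$, and $d_a(q)$ is added to the state. The payoff is $g$ of the last state. The value with $n$ moves left is given by
\begin{equation}\label{eq:W}
W_0=g,\qquad W_{n+1}(x)=\max_{a\in[K]}\ \min_{q\in\Delta_{\mathcal X}}W_n\big(x+d_a(q)\big).
\end{equation}
By induction, $W_n$ is non-decreasing and $W_n(x+c\mathbf 1)=W_n(x)+c$. Since $0\le d_a\le L\mathbf 1$, it follows that
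\begin{equation}\label{eq:Wprop}
|W_n(x)-W_n(y)|\le\|x-y\|_\infty,\qquad W_n\le W_{n+1}\le W_n+L .
\end{equation}
In particular the minima in \eqref{eq:W} are attained. We call a maximizing $a$ a \emph{best arm}, and a minimizing $q$ for any given arm a \emph{best reply} to that arm. The value of the current position cannot fall when a best arm is played, and it cannot rise when a best reply is played.

\subsection{Comparison with the differential game and with $R^{go}_B$.}
Call a strategy \emph{stepwise} if, for each integer $l\ge0$, its control on $[l,l+1)$ is a constant determined by the opponent's control on $[0,l)$. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:key}
Run \eqref{eq:dyn} from $x_0=x$ over a time interval $[0,\tau]$ of any length, and let $N=\lfloor\tau\rfloor$.
\begin{enumerate}
\item[(a)] The agent has a stepwise strategy that ensures $g(x_\tau)\ge W_N(x)$ against every control of nature.
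\item[(b)] Nature has a stepwise strategy that ensures $g(x_\tau)\le W_N(x)+2KL$ against every control of the agent.
\end{enumerate}
\end{lemma}

See Appendix \ref{app:key} for the proof. In (b), nature keeps a tank for each arm. The agent drains a tank by using its arm, and nature refills it one unit at a time with best replies from the single-arm game. Fewer than $2K$ units are left over at the end.

\begin{remark}
The tanks are adapted from the stored averages of DOT, whose analysis already implies $R^{go}_B-R^{go}_\infty=O(K/B)$. In \cite{KTH22} the store belongs to the agent and is replenished by exactly the amounts consumed. Handing it to nature and refilling it in whole units is what gives a comparison with \eqref{eq:W}, and this comparison covers the continuous time game as well.
\end{remark}

For $h>0$ put $V_h(x,t)=h\,W_{\lfloor(1-t)/h\rfloor}(x/h)$, so that $V_{1/B}(0,0)=W_B(0)/B$.

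\begin{corollary}\label{cor:sandwich}
For all $h>0$ and $B\in\mathbb N$,
\begin{equation*}
V_h\le V^{\pm}\le V_h+2KLh,
\qquad
\frac{W_B(0)}B\le R^{go}_B\le\frac{W_B(0)+2KL}B .
\end{equation*}
\end{corollary}

\begin{proof}
A stepwise strategy can be played against any strategy of the opponent. Indeed, its control on $[0,l)$ determines the opponent's control on $[0,l)$, which in turn determines its own control on $[l,l+1)$. So by Lemma \ref{lem:key}, both values of the game of length $\tau$ lie between $W_N(x)$ and $W_N(x)+2KL$. Multiplying time and space by $h$ preserves \eqref{eq:dyn} and multiplies the payoff by $h$. This gives the first claim.

For the second, take $x=0$, $\tau=B$ and controls that are constant on unit intervals. The strategy in (a) defines an allocation rule with payoff at least $W_B(0)$. The strategy in (b), played against any allocation rule, produces a sequence $Q^B$ with payoff at most $W_B(0)+2KL$. Now divide by $B$.
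\end{proof}

Letting $h\to0$ shows that $V^+=V^-$. Call this function $V$. Then $V_h\to V$ uniformly, and the recursion \eqref{eq:W} passes to the limit.

\begin{lemma}\label{lem:visc}
$V$ is the unique viscosity solution of \eqref{eq:HJI}.
\end{lemma}

The proof, in Appendix \ref{app:visc}, is a Taylor expansion in the manner of \cite{BS91}. Uniqueness is classical \citep{CEL84} and is used nowhere else in this paper. We include its short proof for completeness.

\subsection{Comparison with error probabilities.}
Nature's best replies give the converse. Let $\sigma^2=\sup_{i,a,q}\sum_\omega q(\omega)\log^2\big(q(\omega)/\nu^i_a(\omega)\big)$, which is finite because $u\log^2u$ is bounded on $(0,1]$.

\begin{lemma}\label{lem:converse}
Every algorithm with budget $T$ satisfies
\begin{equation*}
\sum_{i=1}^mP_i(\hat i\ne i)\ \ge\ \exp\big(-W_T(0)-\sigma\sqrt{mT}\big).
\end{equation*}
\end{lemma}

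The proof, in Appendix \ref{app:converse}, is a change of measure that depends on the history. Changes of measure of this kind are familiar from the case $m=2$; see \cite{NAV13}.

The agent's best arms give the matching algorithm. A \emph{single-arm batch algorithm} runs through batches $l=0,\dots,B-1$. In batch $l$ it picks an arm $a_l$ as a function of $q_0,\dots,q_{l-1}$, pulls it $n=\lfloor T/B\rfloor\ge1$ times, and records the empirical distribution $q_l$ of the outcomes. It outputs the index of a smallest coordinate of $S=\sum_ld_{a_l}(q_l)$. Any leftover samples are ignored.

\begin{lemma}\label{lem:types}
If a single-arm batch algorithm has $g(S)\ge BR$ on every sample path, then for every $i$,
\begin{equation*}
P_i(\hat i\ne i)\le(n+1)^{B|\mathcal X|}e^{-nBR}.
\end{equation*}
\end{lemma}

This is the usual count of types, which both \cite{KTH22} and \cite{V25} also use. It is proved in Appendix \ref{app:types}.

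\subsection{Proof of Theorem \ref{thm:main}.}
Part (i) is Corollary \ref{cor:sandwich} together with Lemma \ref{lem:visc}. By Corollary \ref{cor:sandwich}, both $V(0,0)$ and $R^{go}_B$ lie between $W_B(0)/B$ and $(W_B(0)+2KL)/B$. Hence
\begin{equation}\label{eq:limit}
\lim_{B\to\infty}R^{go}_B=\lim_{B\to\infty}\frac{W_B(0)}B=V(0,0),
\end{equation}
which proves (ii). Lemma \ref{lem:converse} and \eqref{eq:limit} give $e_m(\xi,\mathbb A)\le V(0,0)$ for every $\mathbb A$.

Finally, consider the single-arm batch algorithm that always picks a best arm in the $B$-move game started at $0$. It has $g(S)\ge W_B(0)$ on every path. Take $B=\lfloor\sqrt T\rfloor$, so that $nB/T\to1$ and $B\log(n+1)=o(T)$. By Lemma \ref{lem:types} and \eqref{eq:limit}, its exponent is at least $V(0,0)$. This proves (iii). \qed

\begin{remark}\label{rem:rate}
With $B$ held fixed, the same algorithm has exponent at least $W_B(0)/B\ge R^{go}_\infty-2KL/B$.
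\end{remark}

\section{Approximate optimality of the grid-based algorithm.}\label{sec:goap}
\subsection{The grid and the time stepping operator.}
We recall GOAP from \cite{V25}, where it is built on the schemes of \cite{T94,T99}. Fix $\kappa>0$, a time step $h=\Delta t=1/B$ and a mesh $\eta<\kappa h^2/\sqrt m$. Put
\begin{equation*}
t_l=lh,\qquad D_l=\{y\in\eta\mathbb Z^m:\ \|y\|\le Mt_l+\kappa t_l^2\}.
\end{equation*}
The terminal function is a cutoff $g'$ of $g$. We need only that $g'=g$ on $[0,L]^m$ and that $g'$ is Lipschitz, with constant $\lambda$ say.

Given a continuous function $u$ and a point $x$, let $\check u$ be the lower convex envelope of $u$ on the closed ball of radius $Mh$ about $x$. With subgradients taken relative to that ball, define
\begin{equation}\label{eq:F}
F_au(x)=\sup_{\|y-x\|\le Mh}\ \sup_{p\in\partial\check u(y)}\big\{hH_a(p)+\check u(y)+\langle p,x-y\rangle\big\}.
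\end{equation}
Set $\hat V_B=g'$. For $l<B$, set $\hat V_l=\max_aF_a\hat V_{l+1}$ on $D_l$, and interpolate linearly on the Freudenthal triangulation, which divides every cube of the lattice in the same way.

\subsection{The algorithm and its guarantee.}
GOAP is the following single-arm batch algorithm. Start from $x_0=0$. In batch $l$, find a point $y_l\in D_l$ nearest to $x_l$, pull an arm $a_l$ that maximizes $F_a\hat V_{l+1}(y_l)$, and set $x_{l+1}=x_l+h\,d_{a_l}(q_l)$. Ties are broken by any fixed rule.

\begin{theorem}[Theorem 5.13 of \cite{V25}]\label{thm:goap}
With $C=2mL^2+\frac12(\lambda^2+\kappa^2)+4\lambda\kappa$,
\begin{equation*}
e_m(\xi,\mathrm{GOAP})\ \ge\ R^{go}_\infty-C\sqrt{\Delta t}.
\end{equation*}
\end{theorem}

See Appendix \ref{app:goap} for the proof. The original argument takes a convergence rate and a Lipschitz estimate for $\hat V_l$ from \cite{T94}. We compare $\hat V_l$ directly with the single-arm game, using the extremal shift idea of \cite{KS88}. The final telescoping along the trajectory follows \cite{T99} and \cite{V25}.

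\section{Summary.}\label{sec:summary}
The optimal exponent of ASHT, the limit $R^{go}_\infty$ and the value of the differential game all equal $\lim_BW_B(0)/B$. For the exponent, this follows from one change of measure and one count of types. For the other two it follows from Lemma \ref{lem:key}. The HJI equation is the infinitesimal form of the recursion \eqref{eq:W}, and the same recursion controls the error of GOAP.

\section{Future Work.}\label{sec:future}
\begin{enumerate}
\item The loss $2KL/B$ in Remark \ref{rem:rate} grows with the number of arms, while the loss $C/\sqrt B$ in Theorem \ref{thm:goap} does not. What is the true worst case loss of $B$ single-arm batches, as a function of both $B$ and $K$?
\item The bound in Lemma \ref{lem:key} does not involve $m$. This suggests trying the same argument on the infinite dimensional game for composite hypotheses proposed in \cite{V25}.
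\item The state in \eqref{eq:W} is still $m$-dimensional. Can the exponent be approximated to a fixed accuracy in time polynomial in $m$?
\end{enumerate}

\appendix
\section{Proofs of results in Section \ref{sec:game}.}
\subsection{Proof of Lemma \ref{lem:key}.}\label{app:key}
\begin{proof}
(a) At each integer time $l<N$, the agent takes a best arm $a$ for the state $x_l$ with $N-l$ moves left, and holds it for one unit of time. Let $\bar q=\int_l^{l+1}Q_{s,a}\,ds$. Jensen's inequality gives $x_{l+1}\ge x_l+d_a(\bar q)$, so $W_{N-l-1}(x_{l+1})\ge W_{N-l}(x_l)$. After time $N$ the agent holds any fixed arm. Then $g(x_\tau)\ge g(x_N)\ge W_N(x)$.

\medskip
(b) On the side, nature runs a single-arm game with $N+2K$ moves, started at $x$. Let $y$ be the current state of this side game and $k$ the number of moves made in it. For each arm $a$, nature also keeps an amount $\rho_a$, initially $0$, and a distribution $Q_a$, initially arbitrary.

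At each time $l=0,\dots,N$, nature \emph{refills}, one after another, the arms with $\rho_a<1$. To refill $a$, it plays the arm $a$ in the side game, answers with a best reply $q$, and updates
\begin{equation*}
y\leftarrow y+d_a(q),\qquad
Q_a\leftarrow\frac{\rho_aQ_a+q}{\rho_a+1},\qquad
\rho_a\leftarrow\rho_a+1 .
\end{equation*}
It then holds the control $(Q_a)_{a\in[K]}$ on $[l,l+1)$, while the amounts drain according to $\dot\rho_a=-w_s(a)$. This strategy is stepwise.

Every amount lies in $[1,2)$ after the refills and loses at most $1$ before the next ones. So $0\le\rho_a<2$ throughout. We claim that at every time $s$,
\begin{equation}\label{eq:inv}
s+\sum_a\rho_a=k,\qquad x_s+\sum_a\rho_a\,d_a(Q_a)\le y .
\end{equation}
Both relations hold initially. Between refills, both sides of each are constant, by \eqref{eq:dyn}. A refill adds $1$ to both sides of the first relation. It preserves the second because, by convexity,
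\begin{equation*}
(\rho_a+1)\,d_a\Big(\frac{\rho_aQ_a+q}{\rho_a+1}\Big)\le\rho_a\,d_a(Q_a)+d_a(q).
\end{equation*}
This proves \eqref{eq:inv}. Refills occur only at times $s\le N$, so $k<N+2K$ and the side game never runs out of moves. Also $x_\tau\le y$ at the end. Since only best replies were played in the side game, \eqref{eq:Wprop} gives
\begin{equation*}
g(x_\tau)\le g(y)\le W_{N+2K-k}(y)\le W_{N+2K}(x)\le W_N(x)+2KL.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Lemma \ref{lem:visc}.}\label{app:visc}
\begin{proof}
\textbf{$V$ is a solution.} By \eqref{eq:Wprop}, $|V_h(x,t)-V_h(x',t')|\le\|x-x'\|_\infty+L(|t-t'|+h)$. So $V$ is Lipschitz, and clearly $V(\cdot,1)=g$. Writing $z=(x,t)$, the recursion \eqref{eq:W} reads
\begin{equation}\label{eq:Vh}
\max_a\min_q\big\{V_h\big(z+h(d_a(q),1)\big)-V_h(z)\big\}=0\qquad(t\le1-h).
\end{equation}
Let $V-\phi$ have a local maximum at $z_0\in\mathbb R^m\times(0,1)$. After adding $\|z-z_0\|^2$ to $\phi$, we may assume that $z_0$ is the only maximizer in a small closed ball about $z_0$. Let $z_h$ maximize $V_h-\phi$ over the points of this ball with $1-t\in h\mathbb N$. These points form a compact set on which $V_h$ is continuous. Since $V_h\to V$ uniformly, $z_h\to z_0$. So for small $h$ all the points $z_h+h(d_a(q),1)$ belong to the same set, and
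\begin{align*}
V_h\big(z_h+h(d_a(q),1)\big)-V_h(z_h)
&\le\phi\big(z_h+h(d_a(q),1)\big)-\phi(z_h)\\
&=h\big(\partial_t\phi(z_0)+\langle\nabla_x\phi(z_0),d_a(q)\rangle\big)+o(h),
\end{align*}
uniformly in $a$ and $q$. Apply $\max_a\min_q$, use \eqref{eq:Vh} and \eqref{eq:H}, divide by $h$ and let $h\to0$. We get $\partial_t\phi+H(\nabla_x\phi)\ge0$ at $z_0$. At a local minimum, subtract $\|z-z_0\|^2$ from $\phi$ and reverse the inequalities.

\medskip
\textbf{Uniqueness.} Suppose $u$ and $v$ are solutions with $u>v$ at $z_0=(x_0,t_0)$. By continuity we may take $t_0>0$. Put
\begin{equation*}
c(x,t)=2+Mt-\sqrt{1+\|x-x_0\|^2},\qquad
\Omega=\{0<t\le1,\ c>0\},\qquad
\psi=\frac1t+\frac1c .
\end{equation*}
The set $\Omega$ is bounded and contains $z_0$. On $\Omega$, the function $\psi$ has compact sublevel sets and satisfies $\partial_t\psi+M\|\nabla_x\psi\|<0$. Fix $\theta>0$ with $(u-v-\theta\psi)(z_0)>0$, and let $(z_k,z_k')\in\Omega\times\overline\Omega$ maximize
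\begin{equation*}
u(z)-v(z')-\theta\psi(z)-\tfrac k2\|z-z'\|^2 .
\end{equation*}
The maximum is at least $(u-v-\theta\psi)(z_0)$, so $\psi(z_k)$ and $k\|z_k-z_k'\|^2$ stay bounded as $k\to\infty$. Along a subsequence, $z_k$ and $z_k'$ therefore tend to one point of $\Omega$. There $u>v$, and hence $t<1$. So both are interior points for large $k$ in the subsequence. With $(p,b)=k(z_k-z_k')$, the definition of a solution gives
\begin{equation*}
b+\theta\,\partial_t\psi(z_k)+H\big(p+\theta\nabla_x\psi(z_k)\big)\ \ge\ 0\ \ge\ b+H(p).
\end{equation*}
As $H$ is $M$-Lipschitz, this forces $\partial_t\psi+M\|\nabla_x\psi\|\ge0$ at $z_k$, a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:converse}.}\label{app:converse}
\begin{proof}
By conditioning on the internal randomness, we may assume that the algorithm is deterministic. Let it play the $T$-move single-arm game from $0$ as follows. When it pulls $a_t$, nature answers with a best reply $q_t$, and the algorithm is shown a sample $X_t$ drawn from $q_t$. Let $\tilde P$ be the resulting law of $(X_1,\dots,X_T)$, with expectation $\tilde E$. The final state $S=\sum_td_{a_t}(q_t)$ always satisfies $g(S)\le W_T(0)$.

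Put $\ell_i=\sum_t\log\big(q_t(X_t)/\nu^i_{a_t}(X_t)\big)$, so that $P_i=e^{-\ell_i}\tilde P$ on the support of $\tilde P$. Under $\tilde P$, the quantity $\ell_i-S_i$ is a sum of $T$ martingale differences, each of variance at most $\sigma^2$. Therefore
\begin{equation*}
\tilde E\,g(\ell)\le W_T(0)+\tilde E\|\ell-S\|\le W_T(0)+\sigma\sqrt{mT}.
\end{equation*}
Whatever the decision $\hat i$ is, $\min_{i\ne\hat i}\ell_i\le g(\ell)$. By Jensen's inequality,
\begin{equation*}
\sum_iP_i(\hat i\ne i)\ \ge\ \tilde E\sum_{i\ne\hat i}e^{-\ell_i}\ \ge\ \tilde E\,e^{-g(\ell)}\ \ge\ e^{-\tilde Eg(\ell)}.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Lemma \ref{lem:types}.}\label{app:types}
\begin{proof}
The empirical distribution of $n$ independent draws from a law $\mu$ on $\mathcal X$ takes at most $(n+1)^{|\mathcal X|}$ values, and it equals a given $q$ with probability at most $e^{-nD(q\|\mu)}$ \citep[Lemmas 2.1.2 and 2.1.9]{DZ98}. So there are at most $(n+1)^{B|\mathcal X|}$ sequences $(q_0,\dots,q_{B-1})$. Conditioning batch by batch, each has $P_i$-probability at most $e^{-nS_i}$. If a sequence leads to $\hat i\ne i$, then $S_i\ge g(S)\ge BR$. Sum over these sequences.
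\end{proof}

\section{Proofs of results in Section \ref{sec:goap}.}
\subsection{Proof of Theorem \ref{thm:goap}.}\label{app:goap}
\begin{proof}
A lattice cube has diameter less than $\kappa h^2$. So the vertices needed to evaluate \eqref{eq:F} at a point of $D_l$ have norm at most $Mt_{l+1}+\kappa t_l^2+\kappa h^2$, and they lie in $D_{l+1}$. We may therefore run the scheme on all of $\eta\mathbb Z^m$ without changing any value that GOAP uses.

Next, $p\in\partial\check u(y)$ means that $y$ minimizes $\check u-\langle p,\cdot\rangle$ on the ball. Since $\check u\le u$ and the two functions have the same affine minorants, this minimum is attained for every $p$ and equals the minimum of $u-\langle p,\cdot\rangle$. Thus the envelope can be removed from \eqref{eq:F}:
\begin{equation}\label{eq:F2}
F_au(x)=\sup_{p\in\mathbb R^m}\ \min_{\|\zeta\|\le M}\big\{u(x+h\zeta)-h\langle p,\zeta\rangle+hH_a(p)\big\}.
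\end{equation}

\textbf{Step 1: a lower bound on $\hat V_0(0)$.} Fix $k\in\mathbb N$ and put $U_l(y)=\frac hkW_{k(B-l)}(ky/h)$. We show by backward induction on $l$ that, for all $x\in\mathbb R^m$ and $y\in[0,Lt_l]^m$,
\begin{equation}\label{eq:shift}
\hat V_l(x)\ge U_l(y)-\frac{\|x-y\|^2+c_l}{2\sqrt h},
\qquad c_l=\lambda^2h+(B-l)(4M^2+\kappa^2)h^2 .
\end{equation}
For $l=B$ this follows from $g'(x)\ge g(y)-\lambda\|x-y\|$ and the AM-GM inequality.

Let $l<B$. First let $x$ be a lattice point, and put $p=(y-x)/\sqrt h$. Play the first $k$ moves of the $k(B-l)$-move single-arm game started at $ky/h$. Let the agent use best arms, and let nature answer each arm $a$ with a minimizer of $\langle p,d_a(\cdot)\rangle$. The mean $v\in[0,L]^m$ of the $k$ increments then satisfies
\begin{equation*}
\langle p,v\rangle\le H(p),\qquad U_{l+1}(y+hv)\ge U_l(y).
\end{equation*}
For $\|\zeta\|\le M$, apply the induction hypothesis to the pair $(x+h\zeta,\,y+hv)$ and expand the square:
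\begin{equation*}
\hat V_{l+1}(x+h\zeta)\ge U_l(y)+h\langle p,\zeta-v\rangle-\frac{\|x-y\|^2+4M^2h^2+c_{l+1}}{2\sqrt h}.
\end{equation*}
Use this $p$ in \eqref{eq:F2}, with an arm for which $H_a(p)=H(p)$. We obtain \eqref{eq:shift} at lattice points, with $c_l-\kappa^2h^2$ in place of $c_l$.

For a general $x$, interpolation gives $x=\sum_j\beta_jx^j$ and $\hat V_l(x)=\sum_j\beta_j\hat V_l(x^j)$, with convex weights $\beta_j$ and lattice points $x^j$ within $\kappa h^2$ of $x$. The induction is completed by
\begin{equation*}
\sum_j\beta_j\|x^j-y\|^2=\|x-y\|^2+\sum_j\beta_j\|x^j-x\|^2\le\|x-y\|^2+\kappa^2h^2 .
\end{equation*}
Now take $l=0$ and $x=y=0$ in \eqref{eq:shift}, and let $k\to\infty$. By \eqref{eq:limit},
\begin{equation}\label{eq:start}
\hat V_0(0)\ge R^{go}_\infty-\tfrac12(\lambda^2+4M^2+\kappa^2)\sqrt h .
\end{equation}

\textbf{Step 2: the loss along a sample path.} Each of $F_a$, $\max_a$ and interpolation preserves order, and commutes with adding constants and with lattice translations. Hence $\hat V_l$ inherits from $g'$ the bound $\hat V_l(\cdot+e)\le\hat V_l+\lambda\|e\|$ for all $e\in\eta\mathbb Z^m$.

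Let $y_B$ also be a point of $D_B$ nearest to $x_B$. Since $x_l\in[0,Lt_l]^m$, rounding $x_l$ down to the lattice gives a point of $D_l$. So $\|x_l-y_l\|\le\kappa h^2$ for all $l$. The point $y_l+h\,d_{a_l}(q_l)$ is then within $2\kappa h^2$ of $y_{l+1}$, and the vertices of a lattice cube containing it are within $3\kappa h^2$ of $y_{l+1}$. Taking $\zeta=d_{a_l}(q_l)$ in \eqref{eq:F2}, for which $H_{a_l}(p)\le\langle p,\zeta\rangle$, we find
\begin{equation*}
\hat V_l(y_l)\le\hat V_{l+1}\big(y_l+h\,d_{a_l}(q_l)\big)\le\hat V_{l+1}(y_{l+1})+3\lambda\kappa h^2 .
\end{equation*}
(When $l+1=B$, the second inequality is just the Lipschitz bound on $g'$.) Summing over $l$, with $y_0=0$,
\begin{equation*}
\hat V_0(0)\le g'(y_B)+3\lambda\kappa h\le g(x_B)+4\lambda\kappa h .
\end{equation*}
Together with \eqref{eq:start}, this gives $g(x_B)\ge R^{go}_\infty-C\sqrt h$ on every sample path. Since $S=Bx_B$, Lemma \ref{lem:types} with $B$ fixed and $T\to\infty$ finishes the proof.
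\end{proof}

\end{document}
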